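# Bootstrap Model Averaging for Arbitrary Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

A model averaging estimator is asymptotically optimal if its loss is equivalent to that of the best weights in hindsight. Existing proofs of this property use the linearity or smoothness of the candidates. We propose a bootstrap criterion that treats $M$ candidates as black boxes and weights their full-sample fits. For normal errors with known variance, it is asymptotically optimal for any measurable candidates, provided that the smallest loss exceeds $M\sqrt{A_n}$ by logarithmic factors. Here losses are in units of the error variance, and $A_n\le n$ bounds the order of the loss of a freely chosen pilot estimator at twice that variance. The square root in the underlying finite-sample bound cannot be improved. The variance may be unknown if the fits lie in a nearly correct linear model whose dimension is at most a fixed fraction of $n$. A second version, for candidates that treat the observations symmetrically, allows non-normal heteroskedastic errors. It requires a known covariate distribution, moment and positivity conditions on the response, and a smallest loss of larger order than $M\sqrt n\log^4n$.

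## 1. Introduction

Model averaging (MA) replaces the choice of one fitted model by a weighted combination of several. The standard frequentist justification of a weight choice is asymptotic optimality: the loss at the chosen weights, divided by the smallest loss that any weights achieve on the same data, tends to one. The candidates averaged in practice include stepwise regressions, trees and neural networks, whose fits can change abruptly with the data. This paper asks whether candidates can be averaged optimally when nothing is known about how they are computed.

Hansen (2007) proved the optimality of Mallows model averaging (MMA) for nested least squares fits. Wan et al. (2010) treated non-nested fits, and Hansen and Racine (2012) introduced jackknife weights for heteroskedastic errors. Peng et al. (2023) and Peng (2025) considerably weakened the conditions for least squares candidates. Yu et al. (2024) covered general loss functions when the fits and their cross-validated versions have common limits.

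The literature on aggregation has similar restrictions. Leung and Barron (2006), Dalalyan and Salmon (2012) and Bellec (2018) combined projection or affine estimators. Bellec and Zhang (2021) studied selection among Lipschitz estimators. Baraud et al. (2014) allowed arbitrary estimators, but their bound has a leading constant larger than one and involves approximation by prescribed linear spaces. Sample splitting also allows arbitrary estimators (Nemirovski, 2000; van der Laan et al., 2007), but its benchmark consists of fits to smaller or noisier samples. Bagging stabilizes any bounded estimator (Soloff et al., 2024) and permits out-of-bag tuning (Du et al., 2023), at the price of replacing the candidates by different ones.

The bootstrap is a natural tool here, because it only needs to refit the candidates. Building on Shao (1996), Song et al. (2024) proposed bootstrap model averaging and proved its optimality for least squares fits. They asked about nonparametric candidates, heteroskedastic errors, the resample size, and the difference between resampling residuals and resampling pairs. For normal errors, the coupled bootstrap of Oliveira et al. (2024) estimates the expected loss of any estimator at an inflated noise level.

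Asymptotic optimality, however, concerns the realized loss. For an unstable candidate, the fit to a resample may say little about the fit to the data, even when the two samples have the same distribution. We therefore carry an estimate of the regression function from one resample to the next, correcting it in the directions spanned by the refitted candidates. A large correction moves this estimate substantially closer to the truth, so large corrections are rare. The data occupy a random position in the sequence of resamples and have nearly the same law as their neighbors. Hence they are unlikely to need a large correction.

For normal errors with known variance, this gives asymptotic optimality for all measurable candidates. The smallest loss need only dominate $M\sqrt{A_n}$, up to logarithms, where $A_n\le n$ measures the loss of a pilot estimator. For model selection, $M$ is replaced by $\log M$. We also treat unknown variance in nearly correct linear models, and non-normal errors when the covariate distribution is known and a positivity condition holds. To our knowledge, optimality with respect to the realized loss of arbitrary full-sample fits has not been obtained before.

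Several ingredients are borrowed. Splitting a normal vector into independent copies appears in Nemirovski (2000) and Neufeld et al. (2024). The fact that a sample can pass for a slightly larger one is the sample amplification of Axelrod et al. (2020). Bounding the number of large corrections by a potential is familiar from Hardt and Rothblum (2010). Randomizing the amount of information resembles the argument of Montanari (2008), and our tuning rule is that of Lepski (1991).

Section 2 describes the framework, and Section 3 constructs the criterion. Section 4 gives the theory for normal errors, and Section 5 treats resampling of pairs. Section 6 concludes. Proofs are in the Appendix.

## 2. Model Framework and Estimation

We condition on the covariates and write
$$Y=\mu+e\in\mathbb R^n,$$
where $\mu$ is unrestricted. The candidates are Borel maps $\hat\mu_q:\mathbb R^n\to\mathbb R^n$, $q=1,\dots,M$. A randomized candidate is covered by fixing its seed. The mean $\mu$, the number $M$ and the candidates may all depend on $n$.

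Let $\mathbf H_n\subset\mathbb R^M$ be a nonempty compact set of weights. The averaging estimator, its loss and the smallest loss are
$$\hat\mu(\omega)=\sum_{q=1}^M\omega_q\hat\mu_q(Y),\qquad L_n(\omega)=\|\hat\mu(\omega)-\mu\|^2,\qquad L_n^*=\min_{\omega\in\mathbf H_n}L_n(\omega).$$
The benchmark $L_n^*$ is random, and the weights that attain it depend on both $Y$ and $\mu$.

Suppose that each $\omega\in\mathbf H_n$ has at most $d$ nonzero entries, where $1\le d\le M$, and put
$$K=d\log(eM/d).$$
The usual simplex has $K=M$. Model selection, in which $\mathbf H_n$ consists of the unit vectors, has $K=\log(eM)$.

For $y\in\mathbb R^n$, let $\mathcal V(y)$ be the family of spaces $\operatorname{span}\{\hat\mu_q(y):q\in S\cup S'\}$ with $|S|=|S'|=d$. It has at most $e^{2K}$ members. Writing $\Pi_V$ for the orthogonal projection on $V$, define the seminorm
$$|u|_y=\max_{V\in\mathcal V(y)}\|\Pi_Vu\|.$$
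Throughout, $c$ and $C$ are positive absolute constants whose values may change.

## 3. Bootstrap Weighting

### 3.1 Bootstrap criterion for choosing weights

Given a vector $\tilde\mu$ computed by resampling, we take
$$\Gamma_n(\omega)=\|\hat\mu(\omega)-\tilde\mu\|^2,\qquad \hat\omega\in\arg\min_{\omega\in\mathbf H_n}\Gamma_n(\omega).$$
For any two weight vectors,
$$L_n(\omega')-L_n(\omega)=\Gamma_n(\omega')-\Gamma_n(\omega)+2\langle\hat\mu(\omega')-\hat\mu(\omega),\tilde\mu-\mu\rangle.\tag{1}$$
Thus $\tilde\mu$ need only be accurate in the seminorm $|\cdot|_Y$. The choice $\tilde\mu=Y$ fails because the directions in this seminorm depend on $e$.

### 3.2 Implementation of bootstrap model averaging

Let $\sigma^2$ be the error variance. For an integer $m\ge2$, put
$$\rho_m^2=32\sigma^2\{K+\log(em)\},\qquad w_m=70m\rho_m^2.$$

**Algorithm 1.** All simulated variables are independent of each other and of $Y$.

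1. Draw $z\sim N(0,I_n)$ and set $Y^\pm=Y\pm\sigma z$. Compute a pilot estimate $\mu_0$ from $Y^+$ alone, by any method.
2. Draw $N$ uniformly from $\{m,\dots,2m-1\}$. Draw $z_1,\dots,z_N\sim N(0,I_n)$, let $\bar z$ be their average, and set
$$U_t=N^{-1/2}(Y^--\mu_0)+\sqrt2\,\sigma(z_t-\bar z).$$
3. Form the resamples
$$Y_t^*=\tfrac12\{Y^++\mu_0+t^{-1/2}(U_1+\dots+U_t)\},\qquad t=1,\dots,N.$$
The last of them is $Y_N^*=Y$.
4. Set $\theta_1=0$. For $t=1,\dots,N-1$, refit the candidates to $Y_t^*$ and define
$$\|u\|_t=\max_{V\in\mathcal V(Y_t^*)}\|\Pi_{V+\operatorname{span}(\mu_0,\theta_t)}u\|.$$
Let $\theta_{t+1}$ be the Euclidean projection of $\theta_t$ on the closed convex set $\{\theta:\|\theta-U_{t+1}\|_t\le\rho_m\}$.
5. Return $\tilde\mu_m=\mu_0+\sqrt N\,\theta_N$.

**Remark 1.** For the simplex, step 4 involves a single projection $\Pi$. With $u=\Pi(U_{t+1}-\theta_t)$, it reads $\theta_{t+1}=\theta_t+(1-\rho_m/\|u\|)_+u$. The weights then solve a quadratic program.

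The integer $m$ plays the role of the resample size, since each correction uses a fraction of order $1/m$ of the information. To choose it, let $\mathcal M=\{2,4,\dots,\bar m\}$, where $\bar m$ is the first power of two not below $n$. Perform step 1 once and steps 2–5 for every $m\in\mathcal M$. Then set
$$\hat m=\min\{m\in\mathcal M:\ |\tilde\mu_m-\tilde\mu_{m'}|_Y^2\le8w_{m'}\text{ for all }m'\in\mathcal M,\ m'\ge m\}.\tag{2}$$
Unless stated otherwise, $\tilde\mu=\tilde\mu_{\hat m}$. The whole procedure refits each candidate at most $8n$ times.

### 3.3 Relationship with MMA

Up to a term free of $\omega$,
$$\Gamma_n(\omega)=\|Y-\hat\mu(\omega)\|^2+2\sum_{q=1}^M\omega_q\langle\hat\mu_q(Y),Y-\tilde\mu\rangle.$$
This has the form of the MMA criterion. MMA and other covariance penalties (Efron, 2004) aim at the expectation of $\langle\hat\mu_q(Y),e\rangle$, whereas our penalty estimates its realized value.

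The difference matters for unstable candidates. Suppose that the errors are normal, $\|\mu\|^2=n\sigma^2$, and the first coordinate of $\mu$ is zero. Let $(\hat\mu_1,\hat\mu_2)$ equal $(Y,0)$ when the first coordinate of $Y$ is positive, and $(0,Y)$ otherwise. The two expected penalties are equal, so a criterion that knows them exactly always returns $Y$. Its loss is asymptotically twice $L_n^*$.

## 4. Theoretical Properties

We use the following conditions.

**Condition (C.1).** $e\sim N(0,\sigma^2I_n)$, and $\sigma^2>0$ is known.

**Condition (C.2).** $\|\mu_0-\mu\|^2=O_p(\sigma^2A_n)$ for some nonrandom $A_n\in[3,n]$.

**Condition (C.3).** $\sigma^2(K+\log A_n)A_n^{1/2}(\log A_n)^{3/2}/L_n^*\stackrel{p}{\to}0$.

Condition (C.2) always holds with $A_n=n$ and the pilot $\mu_0=Y^+$. A better pilot weakens Condition (C.3), and the procedure does not need to know $A_n$. For example, let $M$ be fixed and $A_n\to\infty$. Then Condition (C.3) holds if, for some $\gamma>0$, we have $L_n^*\ge\sigma^2A_n^{1/2+\gamma}$ with probability tending to one. The pilot's loss may therefore be almost the square of the smallest loss. No condition restricts the continuity, the size or the worst loss of the candidates.

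**Theorem 1.** *Suppose that Condition (C.1) holds. Let $m\in\mathcal M$, $A\ge1$ and $0<\varepsilon\le1$, and let $\tilde\mu$ be either $\tilde\mu_m$ or $\tilde\mu_{\hat m}$. Put*
$$r^2=\varepsilon L_n^*+C\sigma^2m\{K+\log(em)\}.$$
*Then, for every $\mu$ and all candidates,*
$$P\big(\|\mu_0-\mu\|^2\le A\sigma^2,\ |\tilde\mu-\mu|_Y>r\big)\le\frac{C\sqrt{A\log(em)}\,\log(1+A)}{\varepsilon m}.\tag{3}$$
*Whenever $|\tilde\mu-\mu|_Y\le r$, we have $L_n(\hat\omega)^{1/2}\le(L_n^*)^{1/2}+2r$. If $\mathbf H_n$ is convex, we also have $L_n(\hat\omega)\le L_n^*+r^2$.*

*Proof.* See the Appendix.

Neither $r$ nor the bound (3) involves $n$ explicitly. Our main result follows.

**Theorem 2.** *Under Conditions (C.1)–(C.3), for arbitrary candidates,*
$$\frac{L_n(\hat\omega)}{\inf_{\omega\in\mathbf H_n}L_n(\omega)}\stackrel{p}{\longrightarrow}1.\tag{4}$$

*Proof.* See the Appendix.

Song et al. (2024, Theorem 2) proved (4) for least squares candidates, without assuming normality. With a resample size proportional to $n$, they require the smallest risk to dominate $n^{1/2}M^{3/2}k^2$, where $k$ is the largest model dimension. For nested least squares fits, Peng et al. (2023) have conditions weaker than (C.3). What Theorem 2 adds is that the candidates are unrestricted.

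Theorem 1 also provides an estimate of the realized loss of any single estimator.

**Corollary 1.** *Suppose that Condition (C.1) holds. Let $\hat\mu_1$ be arbitrary, with loss $L$. Compute $\tilde\mu$ from the candidates $\hat\mu_1$ and $Y$, with simplex weights and $\mu_0=Y^+$. Then $\hat L=\|\hat\mu_1(Y)-\tilde\mu\|^2-\|Y-\tilde\mu\|^2+n\sigma^2$ satisfies*
$$\frac{|\hat L-L|}{L+n\sigma^2}=O_p(n^{-1/8}\log n).$$

We next let the variance be unknown.

**Condition (C.4).** $e\sim N(0,\sigma^2I_n)$ with $\sigma^2>0$ fixed. The candidates take values in a known subspace of dimension $p\ge1$, with projection $H$. Moreover, $\limsup p/n<1$ and $\|\mu-H\mu\|^2=O(n/\sqrt p)$.

Put $\hat\sigma^2=\|Y-HY\|^2/(n-p)$. Apply Algorithm 1 and rule (2) to $HY$ inside this subspace, with $\hat\sigma$ in place of $\sigma$. Add $Y-HY$ to each resample before refitting.

**Theorem 3.** *Suppose that Conditions (C.2)–(C.4) hold, with $H\mu$ replacing $\mu$ in (C.2). Then this procedure satisfies (4).*

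*Proof.* See the Appendix.

Here $A_n=\max(p,3)$ is always available. Theorem 3 thus covers all variable selection and shrinkage methods based on $p$ regressors, once $L_n^*$ exceeds $K\sqrt p$ by logarithmic factors.

The next result shows that the square root in (3) reflects a difficulty of the problem itself.

**Theorem 4.** *Suppose that Condition (C.1) holds. For every sufficiently large integer $p\le n$, there are two candidates with the following property. For every estimator $\check\mu$, possibly randomized, some $\mu$ with $\|\mu\|^2\le2p\sigma^2$ satisfies*
$$P\big(\mu\in\{\hat\mu_1(Y),\hat\mu_2(Y)\},\ \|\check\mu-\mu\|^2\ge p\sigma^2/8\big)\ge cp^{-1/2}.$$

*Proof.* See the Appendix.

For comparison, apply Theorem 1 with simplex weights, $\mu_0=0$, $A=2p$, $\varepsilon=1$ and $m$ a small multiple of $p/\log p$. It bounds the same probability for $\hat\mu(\hat\omega)$ by $Cp^{-1/2}\log^{5/2}p$. Hence no procedure satisfies the loss bound of Theorem 1 with a smaller power of $A$. This concerns the finite-sample bound and does not show that Condition (C.3) is necessary for (4).

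## 5. Bootstrapping Pairs

Now let $(x_i,y_i)$, $i=1,\dots,n$, be independent with law $P$, and let $\mu(x)=E(y\mid x)$. The candidates are measurable maps from samples of size $n$ to $L^2(P_X)$ that ignore the order of the observations. In this section $\|\cdot\|$ is the norm of $L^2(P_X)$, and $L_n(\omega)=n\|\hat\mu(\omega)-\mu\|^2$.

**Condition (C.5).** The covariate law $P_X$ is known, and $E(y^2\mid x)\le v$ for a known constant $v>0$.

**Condition (C.6).** We can simulate from a law $\nu\ll P$ with $\int(d\nu/dP)^2dP=O(1)$.

**Condition (C.7).** $M\le n$ and $M\sqrt n\log^4n/L_n^*\stackrel{p}{\to}0$.

The law $\nu$ need not approximate $P$. Condition (C.6) holds if the conditional density of $y$ is bounded away from zero on a known interval: draw $x$ from $P_X$ and $y$ uniformly from that interval. It also holds for binary responses whose probabilities are bounded away from zero and one.

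For large $n$, set
$$B=\lceil\log^2n\rceil,\quad k=\lfloor\sqrt n/\log^3n\rfloor,\quad G=\lceil8\log(2Mn^2)\rceil,\quad\rho^2=8v(M+1)G/k.$$

**Algorithm 2.**

1. Draw $N$ uniformly from $\{1,\dots,B\}$. Set aside blocks $D_1,\dots,D_{N-1}$ of $k$ observations each, and call the remaining observations the core. Draw blocks $F_1,\dots,F_{N-1}$ of $k$ independent points each from $\nu$.
2. Let $S_t$ consist of the core, $D_1,\dots,D_{t-1}$ and $F_t,\dots,F_{N-1}$. Thus $S_N$ is the original sample.
3. Set $\theta_1=0$. For $t<N$, let $V_t$ be spanned by $\theta_t$ and the candidates fitted to $S_t$, and take an orthonormal basis $(\phi_j)$ of $V_t$.
   - Estimate each $E\{y\phi_j(x)\}$ by the median of $G$ averages over disjoint groups of $\lfloor k/G\rfloor$ points of $D_t$.
   - Let $U_{t+1}\in V_t$ have these estimates as its coefficients.
   - Project $\theta_t$ on $\{\theta:\|\Pi_{V_t}(\theta-U_{t+1})\|\le\rho\}$ to obtain $\theta_{t+1}$.
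4. Minimize $\Gamma_n$ with $\tilde\mu=\theta_N$.

**Theorem 5.** *Under Conditions (C.5)–(C.7), the weights of Algorithm 2 satisfy (4).*

*Proof.* See the Appendix.

**Remark 2.** Condition (C.6) cannot simply be dropped. Let $x$ be uniform on $\mathbb F_2^{n+1}$, and let $y=(-1)^{b\cdot x}$ for a uniformly drawn $b$. With probability at least $1/2$, the $x_i$ are linearly independent and leave two equally likely values of $b$. In that case take as candidates $0.9$ times the two corresponding functions, which are orthonormal. Otherwise take both candidates to be zero. Conditions (C.5) and (C.7) hold. Yet every choice of simplex weights has $L_n(\hat\omega)\ge0.3n$ and $L_n^*=0.01n$ with probability at least $1/4$, for some $b$.

## 6. Conclusion

Under normal errors, the bootstrap can average arbitrary full-sample fits optimally, provided that the smallest loss is not too small relative to $M$ and to the loss of a pilot. The same conclusion holds for non-normal errors under Conditions (C.5)–(C.7).

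Some questions remain. We do not know whether, for a fixed number of candidates and normal errors, a smallest loss exceeding some power of $\log n$ suffices without any pilot. The constants in the algorithms were chosen to keep the proofs short, and their numerical performance has not been studied. It would also be useful to weaken the assumption of a known covariate law in Section 5.

## Appendix. Proofs of Lemmas and Theorems

**Lemma 1.** *If $|\tilde\mu-\mu|_Y\le r$, then $L_n(\hat\omega)^{1/2}\le(L_n^*)^{1/2}+2r$. If $\mathbf H_n$ is also convex, then $L_n(\hat\omega)\le L_n^*+r^2$.*

*Proof.* Let $\omega^*$ minimize $L_n$, and put $h=\hat\mu(\hat\omega)-\hat\mu(\omega^*)$. This vector lies in a member of $\mathcal V(Y)$. By (1),
$$L_n(\hat\omega)-L_n^*\le\Gamma_n(\hat\omega)-\Gamma_n(\omega^*)+2r\|h\|.$$
The first claim follows from $\Gamma_n(\hat\omega)\le\Gamma_n(\omega^*)$ and $\|h\|\le L_n(\hat\omega)^{1/2}+(L_n^*)^{1/2}$.

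In the convex case, $\hat\mu(\hat\omega)$ is the projection of $\tilde\mu$ on a convex set, so $\Gamma_n(\hat\omega)-\Gamma_n(\omega^*)\le-\|h\|^2$. Finally, $2r\|h\|-\|h\|^2\le r^2$. ∎

**Lemma 2.** *In a Hilbert space, let $\theta_1=0$ and $\rho>0$. For $t=1,\dots,T$, let $\mathcal W_t$ be a nonempty finite family of finite-dimensional subspaces, each containing $\theta_t$. Put $\|u\|_t=\max_{W\in\mathcal W_t}\|\Pi_Wu\|$, and let $\theta_{t+1}$ be the projection of $\theta_t$ on $\{\theta:\|\theta-U_{t+1}\|_t\le\rho\}$. Suppose that some $\vartheta$ satisfies $\|U_{t+1}-\vartheta\|_t\le\rho$ for all $t\le T$. Then, for $0<\varepsilon\le1$,*
$$\|\theta_t-\vartheta\|_t^2\le\varepsilon\min_{W\in\mathcal W_t}\operatorname{dist}(\vartheta,W)^2+17\rho^2\tag{A.1}$$
*for all but at most $4\varepsilon^{-1}\log(1+\|\vartheta\|^2/\rho^2)$ indices $t\le T$.*

*Proof.* Write $a_t=\|\theta_t-\vartheta\|^2$ and $b_t=\|\theta_t-\vartheta\|_t^2$, and let $d_t$ be the minimum in (A.1). Since $\vartheta$ belongs to the convex set on which we project,
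$$\|\theta_{t+1}-\theta_t\|^2\le a_t-a_{t+1}.$$
Also $\|\theta_{t+1}-\vartheta\|_t\le2\rho$ and $\|\cdot\|_t\le\|\cdot\|$. Hence
$$b_t\le2(a_t-a_{t+1})+8\rho^2.$$
Each $W\in\mathcal W_t$ contains $\theta_t$, so Pythagoras' theorem gives $a_t\le b_t+d_t$.

If $a_t-a_{t+1}\le(\varepsilon/4)(a_t+\rho^2)$, then $b_t\le(\varepsilon/2)(b_t+d_t+\rho^2)+8\rho^2$, which implies (A.1). At every other index, $a_{t+1}+\rho^2\le e^{-\varepsilon/4}(a_t+\rho^2)$. The sequence $a_t+\rho^2$ is nonincreasing, starts at $\|\vartheta\|^2+\rho^2$ and is at least $\rho^2$. This bounds the number of such indices. ∎

**Proof of Theorem 1.** By Lemma 1, it suffices to prove (3).

*Step 1: the law of the resamples.* The vectors $Y^+$ and $Y^-$ are independent $N(\mu,2\sigma^2I_n)$. Condition on $Y^+$ and $\mu_0$, put $\delta=\mu-\mu_0$, and assume that $\|\delta\|^2\le A\sigma^2$. Write $\ell=\log(em)$.

Let $P_s$ be the law under which $U_1,\dots,U_{2m}$ are independent $N(\delta/\sqrt s,2\sigma^2I_n)$. Given $N=t$, the vectors $U_1,\dots,U_t$ of Algorithm 1 are jointly normal with means $\delta/\sqrt t$ and
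$$\operatorname{Cov}(U_i,U_j)=2\sigma^2\{t^{-1}+\mathbf 1(i=j)-t^{-1}\}I_n.$$
Their law is therefore the same as under $P_t$.

The formulas in steps 3 and 4 do not involve $N$. They define $Y_t^*$, $\theta_t$ and $\|\cdot\|_t$ as fixed functions of $U_1,\dots,U_t$ for every $t\le2m$. Let
$$L^*(y)=\min_{\omega\in\mathbf H_n}\Big\|\sum_q\omega_q\hat\mu_q(y)-\mu\Big\|^2,$$
and define the events
$$E_t=\big\{|\mu_0+\sqrt t\,\theta_t-\mu|_{Y_t^*}^2>4\varepsilon L^*(Y_t^*)+w_m\big\}.$$
In these definitions $\mu$ is always the true mean, whichever law $P_s$ is used. Since $Y_N^*=Y$,
$$P\big(|\tilde\mu_m-\mu|_Y^2>4\varepsilon L_n^*+w_m\mid Y^+,\mu_0\big)=\frac1m\sum_{t=m}^{2m-1}P_t(E_t).\tag{A.2}$$

*Step 2: a common law for nearby indices.* Divide $\{m,\dots,2m-1\}$ into consecutive intervals of length $1+\lfloor m/\sqrt{A\ell}\rfloor$, the last possibly shorter. There are at most $2\sqrt{A\ell}$ intervals. If $t$ lies in the interval that starts at $s$, then
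$$\Delta:=\frac{(\sqrt{t/s}-1)\|\delta\|}{\sqrt2\,\sigma}\le\frac{t-s}{2m}\sqrt{A/2}\le(8\ell)^{-1/2}.\tag{A.3}$$
Under $P_t$, the log-likelihood ratio of $P_t$ to $P_s$ for $U_1,\dots,U_t$ is $N(\Delta^2/2,\Delta^2)$. By (A.3), it exceeds one with probability at most $e^{-\ell}\le1/m$. Therefore
$$P_t(E_t)\le eP_s(E_t)+1/m.\tag{A.4}$$

*Step 3: counting failures under $P_s$.* Put $\vartheta=\delta/\sqrt s$. Under $P_s$, the vector $U_{t+1}-\vartheta$ is $N(0,2\sigma^2I_n)$ and is independent of the seminorm $\|\cdot\|_t$. That seminorm involves at most $e^{2K}$ subspaces, each of dimension $j\le2d+2\le4K$.

Apply the bound $P(\chi_j^2>2j+4x)\le e^{-x}$ with $x=2K+2\ell$, and note that $2\sigma^2(2j+4x)\le\rho_m^2$. A union bound shows that
$$\Omega=\{\|U_{t+1}-\vartheta\|_t\le\rho_m\text{ for all }t<2m\}$$
satisfies $P_s(\Omega^c)\le2me^{-2\ell}\le1/m$.

On $\Omega$, Lemma 2 applies, with $\|\vartheta\|^2/\rho_m^2\le A$. One of the subspaces at time $t$ contains both $\mu_0$ and the best average of the fits to $Y_t^*$. The minimum in (A.1) is thus at most $L^*(Y_t^*)/s$. Moreover,
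$$\mu_0+\sqrt t\,\theta_t-\mu=\sqrt t\,(\theta_t-\vartheta)+(\sqrt{t/s}-1)\delta.$$
For $t$ in the interval starting at $s$, the last term has norm at most $\sigma/2$, by (A.3). If such a $t$ satisfies (A.1), then, since $|\cdot|_{Y_t^*}\le\|\cdot\|_t$ and $t\le2m\le2s$,
$$|\mu_0+\sqrt t\,\theta_t-\mu|_{Y_t^*}^2\le2t\{\varepsilon L^*(Y_t^*)/s+17\rho_m^2\}+\sigma^2/2\le4\varepsilon L^*(Y_t^*)+w_m.$$
Hence, on $\Omega$, at most $4\varepsilon^{-1}\log(1+A)$ of the events $E_t$ in this interval occur.

Summing (A.4) over all intervals, we bound (A.2) by
$$\frac em\cdot2\sqrt{A\ell}\cdot\frac4\varepsilon\log(1+A)+\frac{e+1}m\le\frac{C\sqrt{A\ell}\,\log(1+A)}{\varepsilon m}.\tag{A.5}$$
Replacing $\varepsilon$ by $\varepsilon/4$ and integrating over the pilot proves (3) for $\tilde\mu_m$.

*Step 4: the data-driven choice.* Sum (A.5) over the grid points $m'\ge m$. The sum has the same order as its first term. So, apart from an event whose probability is bounded as in (3), the inequality $\|\delta\|^2\le A\sigma^2$ implies
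$$|\tilde\mu_{m'}-\mu|_Y^2\le\varepsilon L_n^*+w_{m'}\quad\text{for all }m'\in\mathcal M,\ m'\ge m.$$
Let $m_1$ be the first grid point with $m_1\ge m$ and $w_{m_1}\ge\varepsilon L_n^*$, or $\bar m$ if there is none. Since $w_{2m'}\le4w_{m'}$, we have $w_{m_1}\le w_m+4\varepsilon L_n^*$.

The point $m_1$ passes the test in (2). This is trivial if $m_1=\bar m$. Otherwise it follows from $|\tilde\mu_{m'}-\mu|_Y^2\le2w_{m'}$ for $m'\ge m_1$. Thus $\hat m\le m_1$, and
$$|\tilde\mu_{\hat m}-\mu|_Y^2\le16w_{m_1}+2(\varepsilon L_n^*+w_{m_1})\le74\varepsilon L_n^*+18w_m.$$
Rescaling $\varepsilon$ completes the proof. ∎

**Proof of Theorem 2.** Fix $g\ge2$ and put $b_n=A_n^{1/2}(\log A_n)^{3/2}$. For large $n$, there is a grid point $m\in[g^3b_n,2g^3b_n)$. Apply Theorem 1 with this $m$, with $A=gA_n$ and with $\varepsilon=1/g$.

Both $\log(em)$ and $\log(1+A)$ are at most $C\log(eg)\log A_n$. The event in (3) therefore has probability at most
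$$\alpha_g=Cg^{-3/2}\log^{3/2}(eg).$$
By Condition (C.3), $r^2/L_n^*=1/g+o_p(1)$. By Condition (C.2), $\limsup_nP(\|\mu_0-\mu\|^2>gA_n\sigma^2)$ tends to zero as $g\to\infty$. Letting first $n$ and then $g$ tend to infinity gives $|\tilde\mu-\mu|_Y^2/L_n^*\stackrel{p}{\to}0$. Lemma 1 now gives (4). ∎

**Proof of Corollary 1.** Here $L_n^*\le\|e\|^2$. Apply Theorem 1 with $A=3n$, $\varepsilon=n^{-1/4}\log n$ and $m\asymp n^{3/4}\log n$. The bound in (3) tends to zero, so $|\tilde\mu-\mu|_Y=O_p(\sigma n^{3/8}\log n)$. By (1),
$$|\hat L-L|\le2|\tilde\mu-\mu|_Y(\sqrt L+\|e\|)+\big|\|e\|^2-n\sigma^2\big|.$$
Dividing by $L+n\sigma^2$ gives the result. ∎

**Proof of Theorem 3.** Condition on $Y-HY$, which is independent of $HY$. Then $\hat\sigma$ is fixed, and the candidates are Borel functions of $HY$.

Let $E_{n,g}$ be the event in (3) for the problem inside the subspace, with mean $H\mu$, variance parameter $\hat\sigma^2$, and the choices made in the proof of Theorem 2. If $HY$ had law $N(H\mu,\hat\sigma^2H)$, this event would have probability at most $\alpha_g$.

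Put $\gamma=\sigma^2/\hat\sigma^2-1$. When $|\gamma|<1$, the likelihood ratio of $N(H\mu,\sigma^2H)$ to $N(H\mu,\hat\sigma^2H)$ has second moment $(1-\gamma^2)^{-p/2}$ under the latter law. By the Cauchy–Schwarz inequality,
$$P(E_{n,g}\mid Y-HY)\le\{\alpha_g(1-\gamma^2)^{-p/2}\}^{1/2}.$$

Condition (C.4) gives $\hat\sigma^2=\sigma^2+\beta_n+O_p(n^{-1/2})$, where $0\le\beta_n=\|\mu-H\mu\|^2/(n-p)=O(p^{-1/2})$. Hence $p\gamma^2=O_p(1)$, and $|\gamma|$ is bounded away from one with probability tending to one. It follows that $\lim_g\limsup_nP(E_{n,g})=0$.

The candidates lie in the subspace, so $|\tilde\mu-H\mu|_Y=|\tilde\mu-\mu|_Y$, and the smallest loss for estimating $H\mu$ is at most $L_n^*$. Both $\hat\sigma/\sigma$ and its reciprocal are $O_p(1)$. The proof now ends as that of Theorem 2. ∎

**Proof of Theorem 4.** Take $\sigma=1$ and let all means be supported on the first $p$ coordinates. The other coordinates only provide randomization, so we work in $\mathbb R^p$.

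Draw $u_1,\dots,u_J$ independently from $N(0,I_p)$, where $J=1+\lceil2^{p/2}\sqrt p\rceil$. Draw $I$ uniformly from $\{1,\dots,J\}$ and put $Y=u_I+e$. Given $Y=y$ and $I$, the point $u_I$ has law $N(y/2,I_p/2)$, and the other points remain independent $N(0,I_p)$. The density ratio of these two laws is
$$R_y(u)=2^{p/2}\exp(\|y\|^2/4-\|y-u\|^2/2).$$
Say that $u$ is *listed* if $1\le2^{-p/2}R_y(u)\le e$. When exactly two of the points are listed, let them be the candidates. Otherwise let both candidates be zero.

The event $|\|Y\|^2-2p|\le\sqrt p$ has probability at least $c$. Fix such a value $y$. Then $2\|y-u_I\|^2$ is distributed as $(\|y\|/\sqrt2-Z)^2+\chi_{p-1}^2$, with independent terms and $Z\sim N(0,1)$. The point $u_I$ is listed exactly when the chi-squared variable lies in a certain interval of length four. For $|Z|\le1$, this interval is within $C\sqrt p$ of $p$. The chi-squared density is at least $c/\sqrt p$ there, and at most $C/\sqrt p$ everywhere. So $u_I$ is listed with conditional probability $\pi(y)\asymp p^{-1/2}$.

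Each other point is listed with probability between $e^{-1}2^{-p/2}\pi(y)$ and $2^{-p/2}\pi(y)$. By the choice of $J$, exactly one of them is listed with probability at least $c$.

Conditionally on these events, the two listed points are independent, and each has density at most $C\sqrt p$ times that of $N(y/2,I_p/2)$. Their squared distance is thus below $p/2$ with probability at most $CpP(\chi_p^2<p/2)\le Cpe^{-cp}$.

Let $E$ be the event that exactly two points are listed and that their squared distance is at least $p/2$. We have shown that $P(E,\ u_I\text{ is listed})\ge cp^{-1/2}$.

Given $Y$ and all $J$ points, the posterior probability of $I=j$ is proportional to $R_Y(u_j)$. On $E$, let $\eta$ be the smaller of the posterior probabilities of the two listed points, and put $\eta=0$ off $E$. These two probabilities differ by a factor of at most $e$, so $\eta$ has expectation at least $cp^{-1/2}$. Also $P(\|u_I\|^2>2p)\le e^{-cp}$. We can therefore fix $u_1,\dots,u_J$ so that, conditionally on them, the expectation of $\eta-\mathbf 1(\|u_I\|^2>2p)$ is at least $cp^{-1/2}$.

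On $E$, any value of $\check\mu$ is at squared distance at least $p/8$ from one of the two listed points. The event in the theorem, with $\mu=u_I$, consequently has posterior probability at least $\eta$. Discarding the indices with $\|u_I\|^2>2p$ and choosing the worst remaining index completes the proof. ∎

**Proof of Theorem 5.** Let $Q$ be the law of Algorithm 2 run with $N=B+1$.

Under $Q$, the block $D_t$ is independent of $V_t$. Each variable $y\phi_j(x)$ has conditional variance at most $v$. By Chebyshev's inequality, a group average has squared error above $8vG/k$ with probability at most $1/4$. By Hoeffding's inequality, the median has such an error with probability at most $e^{-G/8}$. A union bound over $j\le M+1$ and $t\le B$ shows that
$$\|\Pi_{V_t}(U_{t+1}-\mu)\|\le\rho\quad\text{for all }t\le B$$
with probability at least $1-1/n$.

Fix $\varepsilon\in(0,1]$ and let
$$E_t=\{\|\Pi_{V_t}(\theta_t-\mu)\|^2>\varepsilon\operatorname{dist}(\mu,V_t)^2+17\rho^2\}.$$
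Since $\|\mu\|^2/\rho^2\le n$, Lemma 2 gives
$$\frac1B\sum_{t=1}^BQ(E_t)\le\frac{4\log(1+n)}{\varepsilon B}+\frac1n\to0.\tag{A.6}$$

We now compare $Q(E_t)$ with the probability of $E_t$ in the actual run, given $N=t$. In both runs, $E_t$ is the same function of $D_1,\dots,D_{t-1}$, of $F_1,\dots,F_{t-1}$, and of an independent unordered sample of size $n'=n-(t-1)k\ge n/2$. In the actual run, this sample is the core and comes entirely from $P$. Under $Q$, it consists of the core and $F_t,\dots,F_B$, so that $l=(B-t+1)k\le Bk$ of its points come from $\nu$.

Put the latter sample in random order. With $f=d\nu/dP$, its likelihood ratio $\Lambda$ relative to $P^{n'}$ is the average of $\prod_{i\in S}f(x_i,y_i)$ over all index sets $S$ of size $l$. Let $\chi^2=\int f^2dP-1$, and let $S,S'$ be independent uniform index sets of size $l$. Then
$$E\Lambda^2=E(1+\chi^2)^{|S\cap S'|}\le\sum_{j=0}^l\binom lj\Big(\frac{\chi^2l}{n'}\Big)^j\le\exp\Big(\frac{2\chi^2B^2k^2}{n}\Big)\to1.$$
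The total variation distance is at most $\frac12(E\Lambda^2-1)^{1/2}$, which tends to zero uniformly in $t$. Together with (A.6), this gives $P(E_N)\to0$ in the actual run.

The space $V_N$ contains all the full-sample fits. Hence, with probability tending to one,
$$n\|\Pi_{V_N}(\tilde\mu-\mu)\|^2\le\varepsilon L_n^*+17n\rho^2.$$
By Condition (C.7), $n\rho^2=O(M\sqrt n\log^4n)=o_p(L_n^*)$. The proof of Lemma 1 holds in any Hilbert space, and $\varepsilon$ is arbitrary, so (4) follows. ∎
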